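\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsfonts,amsmath,amssymb,cite}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\def\C{\mathbb{C}}
\def\id{\mathrm{id}}
\def\ii{{\pmb i}}
\def\g{\mathfrak{g}}
\def\Ho{\mathfrak{H}_o}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Approximating a Coherent Quantum Observer Network for a Finite Level Plant by a Single Measurement: Logarithmic Bounds of Optimal Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper bounds how far a coherent quantum observer network can differ from an observer which measures the plant once and then prepares a network state. The plant has $d$ levels and is initially uncorrelated with the network, which has $N$ elements of arbitrary dimension. The error is the sum of the trace norm errors of the time averaged state over all nodes and edges of the network graph. On any graph of bounded degree, and for any dynamics, one measurement achieves error $O(d\log N)$ for all initial plant states. The bound improves to $O(d\log N/\log\log N)$ for a chain, and to $O(d)$ when there are no edges. For large $N\geq d^3$, examples with finite level elements show that these three orders are optimal for the square lattice, the chain and the graph without edges, respectively.
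\end{abstract}

\section{Introduction}\label{sec:intro}

A basic question in coherent quantum control is how much can be gained by not measuring the plant; e.g., see \cite{JNP,HM}. It arises in particular for coherent observers which are directly coupled to the plant \cite{PetA,VP}. The paper \cite{Pet} connects such observers with quantum consensus \cite{MST,SDPJ}. It couples a qubit to a graph of harmonic oscillators so that the time averaged output of every oscillator converges to one chosen plant observable.

The network of \cite{Pet} involves no measurement. Nevertheless, its state is exactly the state obtained by measuring the chosen observable and passing the outcome to the network; see Remark~\ref{R1}. One might hope that other couplings, nonlinear elements or a nonzero plant Hamiltonian would let a large network share more than this. We show that the possible gain is very small, and that its size depends on the geometry of the graph.

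Consider a $d$-level plant which is initially uncorrelated with a network of $N$ elements. We compare the network with the best observer based on a single measurement, and \emph{add} the trace norm errors over all nodes and edges. The worst case of this sum has the following order.
\begin{center}
\begin{tabular}{l|l}
Graph of the observer elements & Worst case total error\\ \hline
no edges & $\Theta(d)$\\
chain & $\Theta(d\log N/\log\log N)$\\
square lattice & $\Theta(d\log N)$\\
any graph of bounded degree & $O(d\log N)$
\end{tabular}
\end{center}
The upper bounds (Theorem~\ref{T1}) hold for every quantum channel from the plant to the network, with elements of any dimension. The lower bounds (Theorem~\ref{T2}) require $N\geq\max\{N_0,d^3\}$ for an absolute constant $N_0$. They are attained by direct coupled networks of finite level elements, averaged over a suitable finite time.

The closest earlier results come from the theory of quantum Darwinism. Brand\~ao, Piani and Horodecki \cite{BPH} proved that a common measurement approximates most sets of $k$ outputs of any channel, with error of order $(d^6k\log d/N)^{1/3}$. Qi and Ranard \cite{QR} obtained, for fixed $d$, an error of order $\sqrt{k/q}$ for all such sets avoiding $q$ exceptional outputs; see also \cite{CLP,CLAT}. On a graph of bounded degree, this gives a total error of order $N^{2/3}$. Errors of order $1/N$ per output are known under permutation symmetry, with constants depending on the output dimension \cite{CD,CKMR}. Recent de Finetti bounds are given in \cite{JWX}. Our results need no symmetry. They also allow the sets of outputs to overlap, and it is this overlap which produces the logarithms.

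The arguments of \cite{BPH,QR} are entropic. We instead prove an operator inequality, which is an analogue for quantum networks of the sharp G{\aa}rding inequality for systems \cite{LN}. It is applied using weighted local norms of the kind used in \cite{ADHH}. The difference between the chain and the square lattice reflects a known difference in the growth of nested commutators \cite{Ara,Bou}.

\section{Quantum Systems}\label{sec:systems}

\noindent{\bf Quantum Plant}

The plant has Hilbert space $\C^d$, $d\geq2$, and an arbitrary Hamiltonian $\mathcal H_p$. It may initially be correlated with a finite dimensional reference system, which takes no part in the dynamics. For example, the reference may hold a classical label of the plant state which is to be estimated. We write $\rho$ for the initial state of the reference and the plant.

\medskip
\noindent{\bf Quantum Observer Network}

The network has $N\geq3$ elements. Each has a separable Hilbert space, and $\Ho$ denotes their tensor product. The elements are the nodes of a graph $(\mathcal G,E)$ with $\mathcal G=\{1,\ldots,N\}$. The plant is not counted as a node, and may be coupled to any of the elements. A \emph{direct coupled network} on this graph consists of an initial network state $\rho_o$ and a self-adjoint total Hamiltonian
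\begin{equation}\label{Ha}
\mathcal H_a=\mathcal H_p+\sum_{i=1}^N\mathcal H_{0i}+\sum_{\{i,j\}\in E}\mathcal H_{ij}.
\end{equation}
Here $\mathcal H_{0i}$ acts on the plant and element $i$, and $\mathcal H_{ij}$ acts on elements $i$ and $j$. Any of these terms may be zero. Averaging the network state over $[0,T]$ defines the map
\begin{equation}\label{LT}
\Lambda_T(X)=\frac1T\int_0^T\Tr_p\left[e^{-\ii\mathcal H_at}(X\otimes\rho_o)e^{\ii\mathcal H_at}\right]dt .
\end{equation}
This is a \emph{channel} from the plant to the network; i.e., it is completely positive and trace preserving.

A \emph{single measurement observer} is a channel of the form
\begin{equation}\label{MP}
\mathcal E(X)=\sum_x\Tr(M_xX)\,\sigma_x,\qquad M_x\geq0,\quad\sum_xM_x=I,
\end{equation}
where the sum is finite and the $\sigma_x$ are network states. The elements may be entangled with each other in $\sigma_x$. However, they depend on the plant only through the common classical variable $x$.

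\begin{remark}\label{R1}
The total Hamiltonian constructed in \cite{Pet} has the form $P_+\otimes\mathcal H_++P_-\otimes\mathcal H_-$, where $P_\pm$ are the spectral projections of the plant output. Hence its channel (\ref{LT}) is of the form (\ref{MP}), with $M_\pm=P_\pm$, for every $T$.
\end{remark}

For $Z\subseteq\mathcal G$, let $X|_Z$ be the partial trace of $X$ over the elements outside $Z$. Any plant or reference factor is retained. The operator norm and trace norm are denoted by $\|\cdot\|$ and $\|\cdot\|_1$. For a difference of channels, $\|\Lambda-\mathcal E\|_\diamond=\sup_\rho\|(\id\otimes(\Lambda-\mathcal E))(\rho)\|_1$.

\begin{definition}\label{D1}
Let $\mathcal Z$ consist of the single nodes and the edges of $(\mathcal G,E)$. The \emph{coherent advantage} of a channel $\Lambda$ on this graph is
\[
\mathcal A(\Lambda)=\inf_{\mathcal E}\ \sup_\rho\ \sum_{Z\in\mathcal Z}\big\|(\id\otimes(\Lambda-\mathcal E))(\rho)|_Z\big\|_1,
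\]
where the infimum is over single measurement observers.
\end{definition}

Thus $\mathcal A(\Lambda_T)$ is the accuracy with which one measurement can reproduce all time averaged performance indices $\sum_{Z\in\mathcal Z}W_Z$ at once. Here $W_Z$ is any observable of the reference and $Z$ with $\|W_Z\|\leq1$. These observables need not commute. They include bounded estimation losses at the nodes and bounded measures of disagreement along the edges. The trivial bound on $\mathcal A$ is $2(N+|E|)$.

\section{Approximating a Coherent Quantum Observer Network by a Single Measurement}\label{sec:upper}

We assume that $\Ho$ is finite dimensional until the last step of this section. For a block matrix $H=(H_{jl})$ on $\C^d\otimes\Ho$ and $u,v\in\C^d$, write
\[
H(u,v)=\sum_{j,l}\bar u_jv_lH_{jl},\qquad H(u)=H(u,u).
\]
By duality, our task will reduce to the following. Given a sum of local terms $H$ with $H(u)\geq0$ for all $u$, we must show that $H$ is not very negative.

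We begin with an inequality which holds for every self-adjoint $H$. Fix $\tau>0$ and a unit vector $u$, and let $e_1,\ldots,e_d$ be the standard basis. Define
\[
a=H(u),\qquad b_l=H(u,e_l)-\bar u_la,\qquad x^{[t]}=e^{-ta}xe^{ta},
\]
where the last operation is applied to block matrices entry by entry. Also, define the self-adjoint block matrices $M_u$ and $R_u$ by
\begin{align}
(M_u)_{jl}&=\frac1{2\tau}\iint_{-\tau<t<t'<\tau}\big[b_l^{[t]},(b_j^*)^{[t']}\big]\,dt\,dt',\nonumber\\
R_u&=H^{[\tau]}+H^{[-\tau]}-H-\frac1{2\tau}\int_{-\tau}^\tau H^{[t]}dt+M_u.\label{Ru}
\end{align}
If the entries of $H$ commute, then $R_u=0$. In that case, the proof below reduces to an equipartition bound for a classical Gibbs distribution on the pure states of the plant.

\begin{lemma}\label{L1}
If $-\delta$ is an eigenvalue of $H$, then there is a unit vector $u$ such that
\[
\lambda_{\min}\big(I\otimes H(u)+H+R_u\big)\leq\frac{d-1}\tau-2\delta .
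\]
\end{lemma}

\begin{proof}
For $\psi\in\C^d\setminus\{0\}$, let $G=H(\psi)/\|\psi\|^2$ and $F=e^{-2\tau G}$. Write $\partial_l=\partial/\partial\psi_l$ and $\bar\partial_j=\partial/\partial\bar\psi_j$. At a unit vector $\psi=u$, define
\[
\mathcal L_{jl}=\bar\partial_j\partial_l+u_j\partial_l+\bar u_l\bar\partial_j,\qquad
Q_{jl}=\mathcal L_{jl}F-(\bar\partial_jF)F^{-1}(\partial_lF).
\]
We first bound the average of the block matrix $Q$ over the unit sphere. Let $\int$ denote this average.

For a standard complex Gaussian vector $\psi$, integration by parts gives $\mathbb E\,\partial_lf=\mathbb E\,\bar\psi_lf$ and $\mathbb E\,\bar\partial_jf=\mathbb E\,\psi_jf$. Also, $\mathbb E\|\psi\|^2=d$ and $\mathbb E\|\psi\|^4=d(d+1)$. The function $F$ is homogeneous of degree zero and smooth away from the origin, so the origin contributes no boundary terms below. On the sphere, $\bar\partial_j\partial_l(\|\psi\|^2F)=\delta_{jl}F+\mathcal L_{jl}F$. Applying the integration by parts formulas to $\psi_jF$, $\bar\psi_lF$ and $\|\psi\|^2F$ therefore gives
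\begin{align}
\int u_j\partial_lF=\int\bar u_l\bar\partial_jF&=\int(d\,u_j\bar u_l-\delta_{jl})F,\label{ibp1}\\
\int\mathcal L_{jl}F&=(d+1)\int(d\,u_j\bar u_l-\delta_{jl})F.\label{ibp2}
\end{align}
Let $Y_l=\partial_lF-(d-1)\bar u_lF$. The block matrix $(Y_j^*F^{-1}Y_l)$ is positive semidefinite, and
\[
Q_{jl}+Y_j^*F^{-1}Y_l=\mathcal L_{jl}F-(d-1)(u_j\partial_lF+\bar u_l\bar\partial_jF)+(d-1)^2u_j\bar u_lF.
\]
Hence (\ref{ibp1}) and (\ref{ibp2}) imply
\begin{equation}\label{Qbound}
\int Q\leq\int\big((d+1)uu^*+(d-3)I\big)\otimes F\leq2(d-1)\int I\otimes F.
\end{equation}

We next compute $Q$. At $\psi=u$ we have $G=a$, $\partial_lG=b_l$, $\bar\partial_jG=b_j^*$ and $\mathcal L_{jl}G=H_{jl}-\delta_{jl}a$. Duhamel's formula, with all time variables in $[-\tau,\tau]$, gives
\begin{align*}
F^{-1/2}(\partial_lF)F^{-1/2}&=-\int b_l^{[t]}dt,\qquad
F^{-1/2}(\bar\partial_jF)F^{-1/2}=-\int(b_j^*)^{[t]}dt,\\
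F^{-1/2}(\mathcal L_{jl}F)F^{-1/2}&=2\tau\delta_{jl}a-\int H_{jl}^{[t]}dt
+\iint_{t<t'}\Big((b_j^*)^{[t]}b_l^{[t']}+b_l^{[t]}(b_j^*)^{[t']}\Big)dt\,dt'.
\end{align*}
Subtracting $\int(b_j^*)^{[t]}dt\int b_l^{[t']}dt'$ turns the double integral into $2\tau(M_u)_{jl}$. Thus, by (\ref{Ru}),
\begin{equation}\label{Qform}
F^{-1/2}QF^{-1/2}=2\tau\big(I\otimes a+H+R_u-H^{[\tau]}-H^{[-\tau]}\big).
\end{equation}

Now let $H\Psi=-\delta\Psi$ with $\Psi\neq0$, and put $\xi_u=e^{-\tau a}\Psi$. Then $H^{[\tau]}\xi_u=-\delta\xi_u$, and $H^{[-\tau]}$ is the adjoint of $H^{[\tau]}$. Evaluating (\ref{Qbound}) at $\Psi$ and using (\ref{Qform}), we obtain
\[
\int\big\langle\xi_u,(I\otimes H(u)+H+R_u+2\delta)\xi_u\big\rangle\leq\frac{d-1}\tau\int\|\xi_u\|^2 .
\]
The lemma follows.
\end{proof}

For a network, $\|R_u\|$ can be of order $\tau N$, so we need a finer estimate of this operator. The following definition isolates the properties of local operators which will be used. Let $\g$ be a complex vector space of operators on $\Ho$ which contains $I$ and is closed under adjoints and commutators. Let $\tr$ be the normalized trace on $\Ho$.

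\begin{definition}\label{D2}
Let $\Omega>0$ and let $n\geq2$ be an integer. An \emph{$(\Omega,n)$-scale} on $\g$ is a family of seminorms $|\cdot|_s$, $0\leq s\leq2n$, nondecreasing in $s$, such that $|I|_s=0$, $|x^*|_s=|x|_s$, and
\begin{align}
|[x,y]|_{s-\theta}&\leq(\Omega/\theta)\,|x|_s|y|_s\qquad\text{for }0<\theta\leq\min\{1,s\},\label{S2}\\
\|x-\tr(x)I\|&\leq\Omega\,(4/3)^n|x|_0 .\label{S3}
\end{align}
\end{definition}

We fix such a scale for the next two lemmas. For $w>0$, let $\|x\|_w=\|w^{-1/2}xw^{-1/2}\|$. Also, let $\ad_xy=[x,y]$. We first show that if two operators are small relative to $w$, then so is their commutator.

\begin{lemma}\label{L2}
Let $w\in\g$ satisfy $w\geq\Omega I$ and $|w|_n\leq1$. Suppose that $x,y\in\g$ and that $|x|_n$, $|y|_n$, $\|x\|_w$, $\|y\|_w$ are all at most one. Then $\|[x,y]\|_w\leq48\Omega$.
\end{lemma}

\begin{proof}
Suppose first that $x=x^*$, and let $z=2w\pm x$. Then $w\leq z\leq3w$ and $|z|_n\leq3$. In particular, $\|\cdot\|_z\leq\|\cdot\|_w\leq3\|\cdot\|_z$.

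Using (\ref{S2}) $n$ times with $\theta=1$ gives $|\ad_z^ny|_0\leq(3\Omega)^n$. A commutator is traceless and $z\geq\Omega I$, so (\ref{S3}) implies $\|\ad_z^ny\|_z\leq(4\Omega)^n$. For unit vectors $\xi,\xi'$, it follows that the function
\[
f(t)=\mathrm{Re}\,\big\langle\xi,e^{\ii tz}z^{-1/2}yz^{-1/2}e^{-\ii tz}\xi'\big\rangle
\]
satisfies $\|f\|_\infty\leq1$ and $\|f^{(n)}\|_\infty\leq(4\Omega)^n$. Kolmogorov's inequality on the real line \cite{Kol} states that
\[
\|f'\|_\infty\leq\tfrac\pi2\|f\|_\infty^{1-1/n}\|f^{(n)}\|_\infty^{1/n}.
\]
Hence $\|[z,y]\|_z\leq8\Omega$, and so $\|[z,y]\|_w\leq24\Omega$. Since $x$ is half the difference of the two choices of $z$, we obtain $\|[x,y]\|_w\leq24\Omega$. For general $x$, apply this bound to $(x+x^*)/2$ and $(x-x^*)/(2\ii)$.
\end{proof}

Lemma~\ref{L2} will control the operators $R_u(v)$, rather than the block matrix $R_u$ itself. Passing from the former to the latter is another instance of our original task. This leads to a recursion along the scale.

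\begin{lemma}\label{L3}
Let $H$ be self-adjoint with entries in $\g$. Suppose that $H(u)\geq0$ and $|H(u)|_{2n}\leq1$ for every unit vector $u$. Then $H\geq-C_0\,d\,\Omega I$, where $C_0=6\times10^4$.
\end{lemma}

\begin{proof}
Call a self-adjoint $H$ with entries in $\g$ \emph{$s$-admissible} if $H(u)\geq0$ and $|H(u)|_s\leq1$ for all unit $u$. Let $\delta_s\geq0$ be the least number such that $H\geq-\delta_sI$ for all $s$-admissible $H$.

For such an $H$, the scalar matrix $h=(\tr H_{jl})$ is positive semidefinite. By (\ref{S3}) and the polarization identity
\begin{equation}\label{pol}
H(u,v)=\frac14\sum_{\alpha^4=1}\bar\alpha\,H(u+\alpha v),
\end{equation}
every entry of $H-h\otimes I$ has norm at most $2\Omega(4/3)^n$. Therefore
\begin{equation}\label{start}
\delta_n\leq2d\,\Omega(4/3)^n.
\end{equation}

Now let $s$ be an integer with $n<s\leq2n$, and let $H$ be $s$-admissible. For unit vectors $u,v$, put
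\[
a=H(u),\quad c=H(v),\quad b=H(u,v)-\langle u,v\rangle a,\quad w=\tfrac12(a+c)+\Omega I.
\]
For $n\leq t\leq2n$, let $p_t(x)=\max\{|x|_t,\|x\|_w\}$. By Lemma~\ref{L2}, these norms satisfy (\ref{S2}) on this interval, with $48\Omega$ in place of $\Omega$. We have $p_s(a),p_s(c)\leq2$. Also, $0\leq H(u+\alpha v)\leq2a+2c\leq4w$ and $|H(u+\alpha v)|_s\leq4$ when $|\alpha|=1$. Thus (\ref{pol}) gives $p_s(b)=p_s(b^*)\leq6$.

Let $x$ be any iterated commutator of $a,b,b^*,c$ containing $m\geq1$ brackets. Taking $\theta=1/m$ at each bracket and using $m^m\leq e^mm!$, we obtain
\begin{equation}\label{nested}
p_{s-1}(x)\leq6^{m+1}(48\Omega m)^m\leq6\,m!\,\beta^m,\qquad\beta=800\Omega .
\end{equation}
Expanding the exponentials in (\ref{Ru}) gives
\begin{align*}
R_u(v)={}&\sum_{m=2,4,\ldots}\tau^m\Big(\frac2{m!}-\frac1{(m+1)!}\Big)\ad_a^mc\\
&+\frac1{2\tau}\iint_{-\tau<t<t'<\tau}\sum_{j,l\geq0}\frac{(-t)^j(-t')^l}{j!\,l!}\big[\ad_a^jb,\ad_a^lb^*\big]\,dt\,dt'.
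\end{align*}
We choose $\tau=1/(32\beta)$. Then (\ref{nested}) implies
\begin{equation}\label{Rsmall}
p_{s-1}(R_u(v))\leq12\sum_{m\geq2}(\beta\tau)^m+6\beta\tau\sum_{m\geq0}(m+1)(2\beta\tau)^m<\frac14 .
\end{equation}

For fixed $u$, consider the block matrix
\[
K=H+R_u+I\otimes\big(\tfrac18a+\tfrac14\Omega I\big).
\]
It is self-adjoint and its entries lie in $\g$. By (\ref{Rsmall}), $R_u(v)\geq-w/4$ and $|R_u(v)|_{s-1}\leq1/4$. Hence $K(v)\geq\frac78c\geq0$ and $|K(v)|_{s-1}\leq3/2$ for all unit $v$. Thus $\frac23K$ is $(s-1)$-admissible. Since $a\geq0$, it follows that
\[
I\otimes H(u)+H+R_u\geq K-\tfrac14\Omega I\geq-\big(\tfrac32\delta_{s-1}+\tfrac14\Omega\big)I
\]
for every unit $u$. We compare this with Lemma~\ref{L1}, applied to the least eigenvalue of $H$, and take the supremum over $H$. The result is
\[
\delta_s\leq\tfrac34\delta_{s-1}+\frac{d-1}{2\tau}+\frac\Omega8\leq\tfrac34\delta_{s-1}+12800\,d\,\Omega .
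\]
Iterating $n$ times from (\ref{start}) gives $\delta_{2n}\leq2d\Omega+51200\,d\Omega\leq C_0d\Omega$.
\end{proof}

We now apply Lemma~\ref{L3} to networks. A \emph{weight} $\mu$ assigns a number $\mu_Z\geq0$ to each nonempty $Z\subseteq\mathcal G$. We consider three convex sets of weights $\mathcal M$, each with an associated number $\Gamma$.
\begin{itemize}
\item[(a)] The only weight is the indicator of the single nodes, and $\Gamma=1$.
\item[(b)] The only weight is the indicator of the single nodes and the pairs $\{i,i+1\}$, and $\Gamma=\log N/\log\log N$.
\item[(c)] For a given $k\geq1$, the set $\mathcal M$ consists of all weights supported on $|Z|\leq k$ such that $\sum_{Z\ni i}\mu_Z\leq1$ for every $i$. Here $\Gamma=k\log N$.
\end{itemize}
Let $\mathcal W$ be the convex set of operators $W=\sum_ZW_Z$ on $\C^d\otimes\Ho$ such that each $W_Z$ is self-adjoint and acts on $\C^d$ and $Z$, and $\|W_Z\|\leq\mu_Z$ for all $Z$ and some $\mu\in\mathcal M$.

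\begin{lemma}\label{L4}
In each of these cases, there is a space $\g$ containing the entries of every $W\in\mathcal W$, and an $(\Omega,n)$-scale on $\g$, such that $|W(u)|_{2n}\leq5$ for all unit $u$ and $\Omega\leq C_1\Gamma$. Here $C_1$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $n=\lceil\log N/\log(4/3)\rceil$. In each case, we specify a family of allowed sets $Z$ and numbers $\chi_s(Z)\geq1$ which are nondecreasing in $s$. The space $\g$ consists of the operators $x=\alpha I+\sum_Zx_Z$, where $x_Z$ acts on the allowed set $Z$. We define
\[
|x|_s=\inf\ \max_i\sum_{Z\ni i}\chi_s(Z)\|x_Z\|,
\]
where the infimum is over all such representations. Then $\|x-\tr(x)I\|\leq2N|x|_0$, so (\ref{S3}) holds whenever $\Omega\geq2$. To check (\ref{S2}), we use the representation
\begin{equation}\label{comm}
[x,y]=\sum_{Z\cap Z'\neq\emptyset}[x_Z,y_{Z'}],
\end{equation}
in which each term is assigned to $Z\cup Z'$.

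In case (a), allow only single nodes and let $\chi_s=1$. Then we may take $\Omega=2$, and $|W(u)|_{2n}\leq1$.

In case (c), allow all nonempty sets and let $\chi_s(Z)=e^{s|Z|/(2nk)}$. Then $\chi_s(Z\cup Z')\leq\chi_s(Z)\chi_s(Z')$. Split the terms of (\ref{comm}) which contain a given node $i$ according to whether $i\in Z$ or $i\in Z'$. For fixed $Z$, sum over $Z'$ by choosing a common node, which can be done in $|Z|$ ways. This gives
\[
|[x,y]|_{s-\theta}\leq4\max_{m\geq1}\big(me^{-\theta m/(2nk)}\big)|x|_s|y|_s\leq\frac{3nk}\theta|x|_s|y|_s .
\]
Thus we may take $\Omega=3nk$. Also, $|W(u)|_{2n}\leq e$.

In case (b), allow the intervals with at least two nodes. Let $\kappa=\frac12\log n$ and $\chi_s(Z)=e^{s\kappa(|Z|-2)/(2n)}$. If two intervals share at least two nodes, then $\chi_s(Z\cup Z')\leq\chi_s(Z)\chi_s(Z')$. If they share exactly one node, there is an extra factor of at most $e^\kappa$, but that node must be an endpoint of both intervals. The same summation now gives
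\begin{align*}
|[x,y]|_{s-\theta}&\leq4\max_{m\geq2}\big((m+2e^\kappa)e^{-\theta\kappa(m-2)/(2n)}\big)|x|_s|y|_s\\
&\leq\frac4\theta\Big(2+2e^\kappa+\frac n\kappa\Big)|x|_s|y|_s .
\end{align*}
Thus we may take $\Omega=8(1+\sqrt n+n/\log n)$. Assigning each single node term of $W$ to an adjacent edge gives $|W(u)|_{2n}\leq5$.
\end{proof}

We now convert these operator bounds into approximations. We use the minimax theorem \cite{Sion} in the following form. Suppose a continuous function is convex in a variable ranging over a compact convex set, and concave in a variable ranging over a convex set. Then the minimum over the first variable and the supremum over the second may be interchanged.

Let $\mathcal S$ be the compact convex set of states
\begin{equation}\label{sep}
\sigma=\sum_xp_x\,u_xu_x^*\otimes\sigma_x,
\end{equation}
where the $p_x$ are probabilities, the $u_x\in\C^d$ are unit vectors and the $\sigma_x$ are network states. Let $W\in\mathcal W$, let $h$ be any self-adjoint $d\times d$ matrix, and put
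\[
\lambda=\min_{\sigma\in\mathcal S}\Tr\,\sigma(h\otimes I+W).
\]
Since $|I|_s=0$, Lemmas~\ref{L3} and~\ref{L4} apply to $H=(h\otimes I+W-\lambda I)/5$. Let $C_2=5C_0C_1$. Then every state $\varrho$ on $\C^d\otimes\Ho$ satisfies
\[
\sup_{h,W}\ \min_{\sigma\in\mathcal S}\ \Tr\,(\sigma-\varrho)(h\otimes I+W)\leq C_2d\,\Gamma .
\]
By the minimax theorem, one $\sigma$ satisfies this bound for all $h$ and $W$. As $h$ is unrestricted, $\sigma$ and $\varrho$ have the same marginal on $\C^d$. Maximizing over $W$ gives
\begin{equation}\label{state}
\sum_Z\mu_Z\|(\varrho-\sigma)|_Z\|_1\leq C_2d\,\Gamma\qquad\text{for all }\mu\in\mathcal M .
\end{equation}

Next, let $\Lambda$ be a channel with Choi matrix $J=\sum_{j,l}e_je_l^*\otimes\Lambda(e_je_l^*)$. The Choi matrix of (\ref{MP}) is $J'=\sum_xM_x^T\otimes\sigma_x$. These matrices form the compact convex set $\mathcal J$ of elements of $d\mathcal S$ whose marginal on $\C^d$ is $I$. By purification, it suffices to consider pure inputs $\rho$. Up to an isometry on the reference, the two outputs are then $\pi^{1/2}J\pi^{1/2}$ and $\pi^{1/2}J'\pi^{1/2}$ for some state $\pi$ on $\C^d$. For a fixed $\mu\in\mathcal M$, the weighted error is therefore
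\[
f(J',\pi)=\sum_Z\mu_Z\big\|\pi^{1/2}(J-J')|_Z\,\pi^{1/2}\big\|_1 .
\]
This function is continuous, and convex in $J'$. It is concave in $\pi$, because for self-adjoint $X$
\[
\|\pi^{1/2}X\pi^{1/2}\|_1=\max\{\Tr YX:\ -\pi\otimes I\leq Y\leq\pi\otimes I\};
\]
compare the semidefinite program for the diamond norm in \cite{Wat}.

For $\pi>0$, apply (\ref{state}) to $\varrho=\pi^{1/2}J\pi^{1/2}$. The resulting $\sigma$ has marginal $\pi$. Hence $J'=\pi^{-1/2}\sigma\pi^{-1/2}$ belongs to $\mathcal J$, and $f(J',\pi)\leq C_2d\Gamma$. The minimax theorem now gives one $J'$ satisfying this bound for all $\pi>0$, and so for all $\pi$ by continuity.

Alternatively, apply (\ref{state}) to $\varrho=J/d$ and take $J'=d\sigma$. Since $\|\pi^{1/2}X\pi^{1/2}\|_1\leq\|X\|_1$, this bounds the weighted sum of diamond norms by $C_2d^2\Gamma$, for all $\mu\in\mathcal M$ at once.

Finally, suppose that some elements are infinite dimensional. Apply to each of them the channel $X\mapsto PXP+\Tr((I-P)X)\,\xi\xi^*$, where $P$ is a finite rank projection and $\xi$ is a unit vector in its range. As these projections increase to $I$, the images of $\varrho$ and $J$ converge to $\varrho$ and $J$ in trace norm. Since $\sum_Z\mu_Z\leq2N$, we can choose the projections so that each weighted error changes by at most one. We then approximate the truncated state or channel. This proves the following theorem, with $C=C_2+1$.

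\begin{theorem}\label{T1}
There is an absolute constant $C$ with the following properties. Let $d\geq2$ and $N\geq3$, let the elements have separable Hilbert spaces, and let $(\mathcal M,\Gamma)$ be as in (a), (b) or (c).
\begin{itemize}
\item[(i)] For every state $\varrho$ of the plant and the network, there is a state $\sigma$ of the form (\ref{sep}), with the same plant marginal, such that
\[
\sum_Z\mu_Z\|(\varrho-\sigma)|_Z\|_1\leq Cd\,\Gamma\qquad\text{for all }\mu\in\mathcal M.
\]
\item[(ii)] For every channel $\Lambda$ from the plant to the network and every $\mu\in\mathcal M$, there is a single measurement observer $\mathcal E$ such that
\[
\sum_Z\mu_Z\big\|(\id\otimes(\Lambda-\mathcal E))(\rho)|_Z\big\|_1\leq Cd\,\Gamma\qquad\text{for all }\rho.
\]
\item[(iii)] For every such channel, there is a single measurement observer $\mathcal E$ such that
\[
\sum_Z\mu_Z\big\|(\Lambda-\mathcal E)|_Z\big\|_\diamond\leq Cd^2\,\Gamma\qquad\text{for all }\mu\in\mathcal M.
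\]
\end{itemize}
In particular, for every direct coupled network and every $T>0$,
\[
\mathcal A(\Lambda_T)\leq
\begin{cases}
Cd&\text{if the graph has no edges,}\\
Cd\log N/\log\log N&\text{if the graph is a chain,}\\
2C(\Delta+1)\,d\log N&\text{if the graph has maximum degree }\Delta.
\end{cases}
\]
\end{theorem}

The last line is case (c) with $k=2$ and $\mu_Z=1/(\Delta+1)$ for $Z\in\mathcal Z$.

\begin{remark}\label{R2}
In case (c), the observer in (iii) depends only on $\Lambda$ and $k$, so it serves all graphs simultaneously. Taking $\mu_Z=\binom{N-1}{k-1}^{-1}$ for $|Z|=k$ shows that its average diamond norm error over all sets of $k$ elements is at most $Cd^2k^2\log N/N$. For fixed $d$ and $k$, the corresponding rate in \cite[Theorem~2]{BPH} is $N^{-1/3}$.
\end{remark}

\begin{remark}\label{R3}
Part (i) applies to the time averaged joint state of the plant and the network, even when they are initially correlated. It therefore also covers bounded tracking indices which compare the elements with the current plant variables.
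\end{remark}

\section{Illustrative Examples}\label{sec:lower}

We now construct networks which attain the orders in Theorem~\ref{T1}. An excitation of the plant is shared among many identical clusters, much as in the beam splitter example of \cite{CLAT}. Each cluster is a tree with $\ell$ nodes. Its root can change state only in the rare event that all its other nodes are excited. The cluster then responds to the plant like a single element with frequency of order $\ell$. The number of clusters needed depends on how many ways the tree can be filled one node at a time. The use of lattice trees with many such orderings is due to Bouch \cite{Bou}, in the study of complex time evolution.

Let $\mathcal T$ be a tree with $\ell\geq1$ nodes and root $o$. Let $h_i$ be the number of descendants of node $i$, including $i$ itself, and put
\[
\Pi=\prod_{i\in\mathcal T}h_i,\qquad\zeta=e^{-5\ell}\,\Pi^{-2}.
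\]
Element $i$ stores a bit $y_i$, together with a bit $y_c'$ for each child $c$ of $i$. Its Hilbert space is spanned by the configurations in which $y_i\leq y'_c$ for all these children. We call such configurations allowed, and regard the bits as diagonal operators.

For $i\neq o$, let $f_i$ interchange $(y_i,y_i')=(0,0)$ and $(1,1)$, leaving all other bits fixed, whenever both configurations are allowed. It is zero on all other configurations. Let $q_i$ be the projection onto $y_i\neq y_i'$. Both operators act on $i$ and its parent. Let $V^+$ change $y_o$ from $0$ to $1$ when the result is allowed, and be zero otherwise. Define
\[
X=\sum_{i\in\mathcal T}y_i+\sum_{i\neq o}(q_i-f_i),\qquad V=V^++(V^+)^*.
\]

The operators $X$ and $V^+$ commute with every $q_i$. We call the subspace on which all $q_i$ vanish the \emph{consistent} subspace. It has a basis $|S\rangle$, indexed by the sets $S=\{i:y_i=1\}$ which are closed under taking descendants. On this subspace $X=X'\oplus\ell$, where the last summand corresponds to $|\mathcal T\rangle$. The matrix $X'$ is indexed by the sets not containing $o$. Its diagonal entries are $|S|$, its entry is $-1$ between sets which differ in one node, and its other entries are zero. On the consistent subspace,
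\[
V^+=|\mathcal T\rangle\langle S_*|,\qquad S_*=\mathcal T\setminus\{o\}.
\]

Let $\lambda$ be the least eigenvalue of $X'$, so that $-\ell\leq\lambda\leq0$. By the Perron--Frobenius theorem, it is simple and has a positive unit eigenvector $\phi$. Put
\[
\omega=\ell-\lambda\in[\ell,2\ell],\qquad\eta=\phi_{S_*}.
\]

\begin{lemma}\label{L5}
We have $\eta\geq\zeta$. Moreover, on the whole Hilbert space of the cluster,
\begin{equation}\label{cluster}
X-\lambda I+xV\geq-\frac{2x^2\eta^2}\omega I\qquad\text{for real }x\text{ with }|x|\leq\zeta/2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $A$ be the adjacency matrix of the sets indexing $X'$. The eigenvalue equation gives $\phi\geq A\phi/(2\ell)$ entrywise. Fix $S$ and let $j=|S_*\setminus S|$. The entry $(A^j)_{SS_*}$ counts the orderings of the forest $S_*\setminus S$ in which children precede their parents. By the hook formula for forests \cite[Sec.~5.1.4]{Knu}, this number is $j!$ divided by the product of the subtree sizes in the forest. It is therefore at least $j!/\Pi$.

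Since $j!/(2\ell)^j\geq e^{-2\ell}$, both $\phi_S/\phi_{S_*}$ and its reciprocal are at least $e^{-2\ell}/\Pi$. Some entry of $\phi$ is at least $2^{-\ell/2}$. Hence every entry of $\phi$ is at least $\zeta$.

Let $\xi\perp\phi$ and write $\xi_S=\phi_Sv_S$. Every $S$ is within $\ell$ steps of $S_*$, and $\|\xi\|^2$ is the variance of $v$ under the distribution $\phi_S^2$. Summing over unordered adjacent pairs, we obtain
\begin{equation}\label{gap}
\langle\xi,(X'-\lambda)\xi\rangle=\sum_{S\sim S'}\phi_S\phi_{S'}|v_S-v_{S'}|^2
\geq\frac{\zeta^2}\ell\max_S|v_S-v_{S_*}|^2\geq\frac{\zeta^2}\ell\|\xi\|^2.
\end{equation}

Now take any consistent vector $\xi\oplus\alpha$, and let $\xi_\perp$ be the component of $\xi$ orthogonal to $\phi$. Completing the square in $\alpha$ shows that the quadratic form of $X-\lambda I+xV$ is at least
\[
\langle\xi,(X'-\lambda)\xi\rangle-\frac{x^2}\omega|\xi_{S_*}|^2 .
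\]
Also, $|\xi_{S_*}|^2\leq2\eta^2\|\xi\|^2+2\|\xi_\perp\|^2$ and $2x^2/\omega\leq\zeta^2/\ell$. Together with (\ref{gap}), this proves (\ref{cluster}) on the consistent subspace.

It remains to consider a subspace on which $B=\{i:q_i=1\}$ is a fixed nonempty set. Let $P$ be the set of ancestors of nodes of $B$ which are not themselves in $B$. Then $o\in P$. Put $U=\mathcal T\setminus(P\cup B)$, and write $f_o=V$.

Each $i\in P$ has a child $c(i)\in P\cup B$, and these children are distinct. By the definition of the allowed configurations, $\pm f_i\leq y'_{c(i)}$. The right side equals $y_{c(i)}$ if $c(i)\in P$, and is at most $q_{c(i)}=1$ if $c(i)\in B$. Furthermore, $f_i=0$ on this subspace for $i\in B$. Since $|x|\leq1$, it follows that
\[
X+xV\geq\sum_{i\in U}(y_i-f_i).
\]
The set $U$ is closed under taking descendants, and $y_i=y'_i$ for $i\in U$. The last sum commutes with the bits $y_i,y_i'$ for $i\notin U$. When these bits are fixed, it is a principal submatrix of $X'$. It is therefore at least $\lambda I$, which completes the proof.
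\end{proof}

We now assemble the network. Let $r=d-1$ and denote the plant basis by $|0\rangle,\ldots,|r\rangle$. Put
\[
m=\lceil16r\ell^2\zeta^{-4}\rceil ,
\]
and suppose that the graph contains $rm$ node disjoint copies of $\mathcal T$. Label them by $(j,l)$, with $1\leq j\leq r$ and $1\leq l\leq m$. The remaining elements are uncoupled qubits and will be omitted. Consider the Hamiltonian
\begin{equation}\label{example}
\mathcal H_a=\sum_{j,l}(X-\lambda I-\omega y_o)_{jl}
+\nu\sum_{j,l}\big(|0\rangle\langle j|\otimes V^+_{jl}+|j\rangle\langle0|\otimes(V_{jl}^+)^*\big),
\end{equation}
where $\nu>0$. It is of the form (\ref{Ha}). The initial network state is the product $\Phi_0$ of the vectors $\phi$. Let $\Phi_j$ be $m^{-1/2}$ times the sum of the $m$ vectors obtained from $\Phi_0$ by replacing one factor $(j,l)$ with $|\mathcal T\rangle$.

The dynamics stay in the consistent subspace. There, the first sum in (\ref{example}) is positive semidefinite, and its kernel is spanned by products of the vectors $\phi$ and $|\mathcal T\rangle$. We use the following standard limit; e.g., see \cite{FP}. If $H_0,H_1$ are self-adjoint matrices and $P_0$ projects onto the kernel of $H_0$, then
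\[
e^{-\ii t(H_0/\nu+H_1)}P_0\to e^{-\ii tP_0H_1P_0}P_0\qquad\text{as }\nu\to0,
\]
uniformly for bounded $t$. In our case, the compression of $V^+$ is $\eta|\mathcal T\rangle\langle\phi|$. Hence, in terms of $\theta=\nu\eta\sqrt m\,t$, the limiting evolution fixes $|0\rangle\Phi_0$ and acts as
\begin{equation}\label{evol}
|j\rangle\Phi_0\mapsto\cos\theta\,|j\rangle\Phi_0-\ii\sin\theta\,|0\rangle\Phi_j,\qquad1\leq j\leq r .
\end{equation}
We choose $T$ so that $\theta$ ranges over $[0,\pi/2]$.

To bound $\mathcal A(\Lambda_T)$ from below, we take a $d$-level reference and define
\[
\epsilon=\zeta/2,\qquad g=\epsilon\eta\sqrt m,\qquad\gamma=8g^2/\omega .
\]
The choice of $m$ ensures that $g^2\geq r\omega^2$. Consider the following performance index for the reference and the network:
\[
W=\gamma(I-|0\rangle\langle0|)+\sum_{j,l}\Big(X_{jl}-\lambda I+\epsilon\big(|0\rangle\langle j|+|j\rangle\langle0|\big)\otimes V_{jl}\Big).
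\]
For a unit vector $u$, Lemma~\ref{L5} with $x=2\epsilon\,\mathrm{Re}(\bar u_0u_j)$ gives
\[
W(u)\geq\Big(\gamma-\frac{8m\epsilon^2\eta^2}\omega\Big)\sum_{j=1}^r|u_j|^2=0 .
\]
Thus $W$ has nonnegative expectation in the output of every single measurement observer.

On the other hand, let the reference and the plant start in the state
\[
\sqrt{1-p}\,|0\rangle|0\rangle-\ii\sqrt{p/r}\sum_{j=1}^r|j\rangle|j\rangle,\qquad p=\frac{g^2r}{4(\gamma+\omega)^2}\leq\frac14 .
\]
Under (\ref{evol}), the expectation of $W$ is
\[
\gamma p+\omega p\sin^2\theta-2g\sqrt{rp(1-p)}\,\sin\theta .
\]
The average of $\sin\theta$ is $2/\pi$, and $\frac4\pi\sqrt{1-p}\geq1$. Also, $\gamma+\omega\leq9g^2/\omega$. Hence the time average of this expectation is at most
\[
(\gamma+\omega)p-g\sqrt{rp}=-\frac{g^2r}{4(\gamma+\omega)}\leq-\frac{r\omega}{36}.
\]
For sufficiently small $\nu$, the true time average is therefore at most $-r\ell/40$.

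The terms of $W$ which act only on the reference have the same expectation for all channels. The remaining terms can be grouped into one term of norm at most two for each node and each edge. It follows that
\begin{equation}\label{lower}
\mathcal A(\Lambda_T)\geq\frac{(d-1)\,\ell}{80}.
\end{equation}

It remains to choose the tree. In each example below, the graph contains at least $N/(4\ell)$ disjoint copies of $\mathcal T$. We need $rm\leq17d^2\ell^2\zeta^{-4}$ copies. When $N\geq d^3$, it is therefore sufficient that
\begin{equation}\label{fit}
68\,\ell^3e^{20\ell}\,\Pi^8\leq N^{1/3}.
\end{equation}

\medskip
\noindent{\bf Graph without Edges.}
Let $\mathcal T$ be a single node. Then $\ell=\Pi=1$, and (\ref{fit}) holds for large $N$.

\medskip
\noindent{\bf Chain.}
Let $\mathcal T$ be a path rooted at one end. Then $\Pi=\ell!$. For large $N$, (\ref{fit}) holds with $\ell$ of order $\log N/\log\log N$.

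\medskip
\noindent{\bf Square Lattice.}
Let $\ell=4^q$ and consider the box $\{0,\ldots,2^q-1\}^2$, rooted at the origin. For $0\leq j\leq q$, let $L_j$ be the set of its nodes having a coordinate divisible by $2^j$. These sets are connected and decrease with $j$. Also, $L_0$ is the whole box and $|L_j|\leq2^{1-j}\ell$. Choose a spanning tree of $L_q$ and extend it successively to spanning trees of $L_{q-1},\ldots,L_0$. Let $\mathcal T$ be the result.

If $i\in L_j\setminus L_{j+1}$, the descendants of $i$ form a connected set which avoids $L_{j+1}$. Hence $h_i\leq4^{j+1}$. The same bound holds with $j=q$ for $i\in L_q$. Therefore
\[
\log\Pi\leq\ell\log4\sum_{j\geq0}2^{1-j}(j+1)<12\ell .
\]
For large $N$, (\ref{fit}) holds with $\ell$ of order $\log N$.

\medskip
In all three examples a node has at most three children, so each element has at most nine levels. Combining the examples with (\ref{lower}) gives the following theorem.

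\begin{theorem}\label{T2}
There are absolute constants $c>0$ and $N_0$ such that the following holds whenever $d\geq2$ and $N\geq\max\{N_0,d^3\}$. On each of the graphs below, there is a direct coupled network whose elements have at most nine levels, and a time $T>0$, such that
\[
\mathcal A(\Lambda_T)\geq
\begin{cases}
c\,d&\text{for the graph without edges,}\\
c\,d\log N/\log\log N&\text{for the chain,}\\
c\,d\log N&\text{for the }\sqrt N\times\sqrt N\text{ lattice, when }N\text{ is a square.}
\end{cases}
\]
Hence, for these graphs and this range of parameters, the bounds on $\mathcal A$ in Theorem~\ref{T1} are optimal up to an absolute constant.
\end{theorem}

\begin{remark}\label{R4}
The edges of a chain split into two families of disjoint pairs. By treating each pair as one element, case (a) of Theorem~\ref{T1} shows that a single measurement observer reproduces either family with total error $O(d)$. Theorem~\ref{T2} shows that reproducing both families with the same observer can force a total error which is unbounded in $N$.
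\end{remark}

\begin{remark}\label{R5}
Theorem~\ref{T1} covers networks of linear oscillators, but only for bounded performance indices. The logarithmic lower bounds use finite level elements. We do not know whether linear oscillator networks can attain them.
\end{remark}

\end{document}
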